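# Reinforcement Learning with Multiple Optimal Actions: Minimax Regret and Consensus Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic Markov decision processes (MDPs) with $S$ states, $K$ actions and horizon $H$, in which at least $A$ actions are optimal at every state and step. For every $1\le A\le K-1$, once the number of episodes $T$ exceeds a polynomial in $S,K,H$, we prove that the minimax regret is
$$\tilde\Theta\Big(\frac{K-A}{\sqrt{KA}}\sqrt{H^3ST}\Big).$$
The full gain from multiple optima, previously known for bandits, therefore persists at every horizon. The upper bound comes from a new method, *consensus sampling*, which plays a policy that is optimal for many posterior samples at once. We also determine the rates for contextual bandits in which a fraction $q\le 1/2$ of the actions is suboptimal. Regret shrinks by a factor $q$ for linear models, but only by $\sqrt q$ for general function classes.

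## 1 Introduction

A $K$-armed bandit becomes easier when $A$ of its arms are optimal. Ji et al. (2026a) showed that its minimax regret is $\tilde\Theta\big(\frac{K-A}{\sqrt{KA}}\sqrt T\big)$, and Ji et al. (2026b) removed the logarithms. Write $q=(K-A)/K$ for the fraction of suboptimal arms. For small $q$ the rate is $q\sqrt T$, because a small random sample of arms contains no suboptimal arm with probability $1-\tilde O(q)$.

The applications behind this model, such as writing a program or solving a mathematical problem, take many steps. Each step has many correct continuations, and a mistake may only become visible much later. The bandit explanation does not cover this situation. Once $q\gg1/(SH)$, a sample of actions at every state will almost certainly include suboptimal ones. Once $q\gg 1/H$, a typical random trajectory can contain many of them. Moreover, judging one action requires learning the values of the states that follow it. This leads to the question:

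> *How much of the benefit of multiple optimal actions survives in reinforcement learning?*

We show that all of it survives in tabular MDPs. Let $\mathcal M_{K,A}$ be the class of MDPs with at least $A$ optimal actions at every state and step. For $S\ge4$, $H\ge3$, $1\le A\le K-1$ and $T\ge H^3S^3K^2$,
$$\inf_{\mathsf{Alg}}\sup_{M\in\mathcal M_{K,A}}\mathrm{Regret}_{\mathsf{Alg},M}(T)=\tilde\Theta\Big(\frac{K-A}{\sqrt{KA}}\sqrt{H^3ST}\Big).\tag{1}$$

Our contributions are as follows.

- **Tabular MDPs.** We prove (1), which is tight up to logarithms in all five parameters. For $A\ge K/2$ the rate is $q\sqrt{H^3ST}$. Combining the bandit argument with an optimal MDP algorithm gives only $\min\{1,qSH\}\sqrt{H^3ST}$.
- **Consensus sampling.** Our algorithm draws about $1/q$ models from a posterior and plays a policy that is optimal in all of them. Its analysis obtains the factor $q$ as a product of two square roots. One comes from averaging over the sampled models. The other comes from the small entropy of the set of suboptimal sampled actions.
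- **Function approximation.** Ji et al. (2026b) leave linear and contextual bandits with multiple optimal actions as future work. For $A\ge K/2$ and sufficiently rich models, we show that the rates are $\tilde\Theta(q\sqrt{dT})$ in dimension $d$ and $\tilde\Theta(\sqrt{qT\log F})$ for classes of $F$ functions.

**Notation.** We write $x\lesssim y$ or $x=O(y)$ for inequalities up to a universal constant. A tilde also hides powers of $\log(2SHKT)$. For a distribution $P$ on a finite set, $Pg$ is the mean of $g$ and $\mathrm{sd}_P(g)$ is its standard deviation. The Hellinger distance is given by $D^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. Logarithms are natural.

## 2 Related Work

**Multiple Optimal Actions.** Zhu and Nowak (2020) and de Heide et al. (2021) developed sub-sampling for bandits with many optimal arms, which gives regret $\tilde O(\sqrt{KT/A})$. Zhu and Mineiro (2022) obtained a contextual analogue. The closest works to ours are Ji et al. (2026a,b), who found the additional factor $q$ for bandits.

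**Tabular Reinforcement Learning.** For time-inhomogeneous MDPs without further assumptions, the minimax regret is $\tilde\Theta(\sqrt{H^3SKT})$ (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024). In gap-dependent bounds, ties have appeared as a cost: each additional optimal action can contribute a term inversely proportional to the smallest gap (Simchowitz and Jamieson, 2019; Xu et al., 2021). Our learner is told that ties are common and uses this information.

**Posterior Sampling.** We build on posterior sampling for MDPs (Osband et al., 2013), the information-theoretic analysis of Russo and Van Roy (2016), and the use of minimax duality to obtain worst-case bounds (Bubeck et al., 2015). Earlier algorithms draw several posterior samples to obtain optimism (Asmuth et al., 2009; Agrawal and Jia, 2017), whereas we require the samples to agree. Lemma A.3 adapts an argument from information-theoretic generalization bounds (Bu et al., 2020). The statistic used in Appendix A.4 is modeled on doubly robust estimators (Kallus and Uehara, 2020).

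## 3 Problem Setup

An MDP has $S$ states, actions $[K]=\{1,\dots,K\}$, horizon $H$ and a fixed initial state $s_1$. Taking action $a$ in state $s$ at step $h$ produces a reward in $[0,1]$ and, independently, a next state. Both laws are unknown and may depend on $(h,s,a)$.

We write $V_h^\pi$, $V^*_h$ and $Q^*_h$ for the usual value functions. In episode $t$ the learner chooses a policy $\pi_t$ and observes its trajectory. Its regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\mathbb E\big[V_1^*(s_1)-V_1^{\pi_t}(s_1)\big].$$

The class $\mathcal M_{K,A}$ consists of the MDPs with
$$|\{a:Q^*_h(s,a)=V_h^*(s)\}|\ge A\quad\text{for all }(h,s).$$
The learner knows $A$. Different optimal actions may have entirely different rewards and transitions, and the gaps of suboptimal actions are arbitrary.

## 4 Algorithms and Upper Bounds

**Theorem 4.1.** For all $S,H,T\ge1$ and $1\le A\le K-1$, there is an algorithm with
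$$\sup_{M\in\mathcal M_{K,A}}\mathrm{Regret}(T)=\tilde O\Big(\frac{K-A}{\sqrt{KA}}\sqrt{H^3ST}+H^3S^2\Big).$$

When $q$ is at least inverse logarithmic, it suffices to sub-sample the actions and run a known algorithm. The substance of the theorem is the case of small $q$.

In this section and Appendix A, we replace $q$ by $\max\{(K-A)/K,1/T\}$ and set
$$\iota=\lceil6\log(2SHT)\rceil,\qquad L=2\iota^2,\qquad J=2\iota,\qquad m=\lfloor1/(8q)\rfloor.$$
Replacing each observed reward $r$ by a Bernoulli$(r)$ draw preserves all values, so we may assume that rewards are binary.

**Algorithm 1 (Consensus sampling).** The input is a prior on $\mathcal M_{K,A}$.

1. At each $(h,s)$, create $J$ batches of $L$ *slots* and open the first batch. Label every slot with an independent uniform action. Playing a slot means playing its label. A slot is *bad* if its label is suboptimal.
2. In each episode:
   - (a) Form the posterior of the *world* $\omega=(\text{MDP},\text{labels})$, given the slots played and the outcomes observed. Do not condition on the labels.
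   - (b) At each $(h,s)$, compute the posterior mean number of bad slots in the open batch. If it exceeds $2qL$ and another batch remains, close this batch and open the next.
   - (c) Draw $m$ independent worlds from the posterior.
   - (d) At each $(h,s)$, choose the first slot of the open batch that is bad in none of these worlds. If there is no such slot, choose the first slot. Play the resulting policy.

**Theorem 4.2.** Suppose $q\le1/(64\iota)$. For every finitely supported prior on $\mathcal M_{K,A}$, the Bayesian regret of Algorithm 1 is
$$O\big(\iota^{7/2}q\sqrt{H^3ST}+\iota^5H^3S^2\big).$$

**Remark 4.3.** The prior may correlate all states, actions and steps. This generality lets us deduce Theorem 4.1 by minimax duality. The resulting worst-case algorithm is not claimed to be computationally efficient.

### 4.1 Proof Overview of Theorem 4.2

The full proof is in Appendix A.

**Previous Analysis.** Ji et al. (2026a) charge regret only when the sample includes a suboptimal arm. In an MDP, the union bound for this event is $\tilde O(qSH)$. The argument cannot simply be repeated state by state. Visits to a state depend on the sample, and the error in comparing two actions includes errors from all later steps.

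**Our Approach.** Let $B$ be the set of bad slots, and let $B_1,\dots,B_m$ be its sampled versions. Three observations drive the proof.

First, a consensus policy exists with high probability. Each sampled world rules out about a fraction $q$ of an open batch, so $m\approx1/(8q)$ worlds leave some slot available. Step (b) maintains this property as the posterior changes.

Second, consensus reduces the cost of information. Suppose for illustration that the transitions of all slots are known. Let $d^\pi(z)$ be the probability that $\pi$ visits slot $z$. Let $\bar r$ be the posterior mean reward, and let $r_B$ be the posterior mean given $B$. Since $\pi$ is optimal in every sampled world, the Bayesian regret of an episode is
$$\mathbb E\sum_z d^\pi(z)\cdot\frac1m\sum_{j=1}^m\big(r_{B_j}(z)-\bar r(z)\big).$$
The inner average has $m$ independent centered terms. This gains a factor $m^{-1/2}$ and leads to the main term $\tilde O(H\sqrt{qI_t})$, where $I_t$ is the information that episode $t$ provides about $B$.

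Third, there is little information to acquire. Each of the $\tilde O(SH)$ slots is bad with probability at most $q$, so $\sum_tI_t=\tilde O(qSH)$. Cauchy–Schwarz then gives $H\sqrt{q\cdot T\cdot qSH}=q\sqrt{H^3ST}$.

For unknown transitions, we expand around the posterior median of $V^*$. The additional errors are products of two estimation errors, and they sum to $\tilde O(H^3S^2)$.

## 5 Lower Bounds

**Theorem 5.1.** Let $S\ge4$, $H\ge3$, $1\le A\le K-1$ and $T\ge SHK/A$. For every algorithm, some $M\in\mathcal M_{K,A}$ satisfies
$$\mathrm{Regret}(T)\gtrsim\frac{K-A}{\sqrt{KA}}\sqrt{H^3ST}.$$

Since $(K-A)/\sqrt{KA}\ge1/K$, Theorems 4.1 and 5.1 together prove (1).

### 5.1 Proof Overview of Theorem 5.1

We use a waiting state, as in Domingues et al. (2021), but let the environment choose when to leave it. Each episode reaches one of $\Theta(SH)$ independent bandits, whose outcome determines $\Theta(H)$ later rewards. Each bandit is visited about $T/(SH)$ times. Applying the bandit lower bound to each one and summing gives the result. The details are in Appendix B.

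## 6 Function Approximation

The second square root in Section 4.1 relies on reusing one sample of actions at a state. We now ask what remains when states do not repeat.

Consider contextual bandits with i.i.d. contexts, rewards in $[0,1]$, and at least $A$ optimal actions in every context. In a *linear* problem, the mean reward is $\langle\theta,\phi(x,a)\rangle$, where $\phi$ is known and both vectors lie in the unit ball of $\mathbb R^d$. In a *finite-class* problem, the mean reward is one of at most $F$ known functions.

**Theorem 6.1.** Let $K/2\le A\le K-1$, $q=(K-A)/K$ and $k=\lceil16q^{-1}\log(2K)\rceil$. For all sufficiently large $T$:

1. If $d>k$, the worst-case minimax regret over linear problems is $\tilde\Theta(q\sqrt{dT})$.
2. If $F\ge k$, the worst-case minimax regret over finite-class problems is $\tilde\Theta(\sqrt{qT\log F})$.

For example, take $A=K-1$. Without contexts the regret is of order $\sqrt T/K$. With contexts, a class of only $O(K\log K)$ functions can force regret of order $\sqrt{T/K}$.

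### 6.1 Proof Overview of Theorem 6.1

For the linear upper bound, we explore only when many actions are uncertain, and then choose uniformly among them. The finite-class upper bound follows from a known variance bound for EXP4 (Auer et al., 2002; Eldowa et al., 2024).

Both lower bounds use one construction, in which each context assigns a fresh random set of suboptimal actions to every hypothesis. The learner then cannot confine its risk to a few hypotheses. The proofs are in Appendix C.

## 7 Conclusion

Multiple optimal actions reduce the minimax regret of tabular reinforcement learning by the same factor as in bandits, at every horizon. The gain also holds for linear contextual bandits, while general function classes retain only its square root. Two questions remain open: whether the additive term $H^3S^2$ can be removed, and whether a computationally efficient algorithm attains (1).

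## Appendix A. Proofs of Theorems in Section 4

Sections A.1–A.4 assume $q\le1/(64\iota)$. The number of slots is $N=SHJL=4SH\iota^3$. Put $\kappa=\iota/m$. Then
$$8\iota\le m\le T,\qquad \kappa\le\min\{1/8,\,16q\iota\}.$$

### A.1 Notation and a Good Event

An *outcome* is a pair $y=(r,s')$, which takes at most $2S$ values. A world $\omega$ determines the outcome law $P_z^\omega$ of each slot $z$, the optimal value function $V^\omega$ of its MDP, and its set $B^\omega$ of bad slots. For a value function $V$ and a slot at step $h$, write
$$f_V(y)=r+V_{h+1}(s')\in[0,H].$$

The history $\mathcal H_t$ lists the slots and outcomes before episode $t$. The posterior is proportional to the prior times the product of $P_z^\omega(y)$ over this list. In particular, the labels of unplayed slots remain i.i.d. uniform and independent of the MDP.

Fix $t$, and let $\mathbb E_t$ and $\mathbb P_t$ condition on $\mathcal H_t$. Let $\omega_0$ be the true world, let $\omega_1,\dots,\omega_m$ be the samples, and let $\omega'$ be one more posterior sample. Given $\mathcal H_t$, these worlds are i.i.d. We write $P^j,V^j,B_j$ for the objects of $\omega_j$, and $B'$ for the bad set of $\omega'$.

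Let $\pi$ be the chosen policy, $V^\pi$ its value in $\omega_0$, and $\tau=(z_h,y_h)_{h\le H}$ its trajectory. The expectation $\mathbb E^\pi$ is over $\tau$ alone, given the history and all the worlds.

The following quantities depend only on $\mathcal H_t$:

- $n(z)$ is the larger of $1$ and the number of past visits to $z$.
- $\hat P_z$ is the empirical outcome law, chosen arbitrarily if $z$ is unvisited.
- $u(z)=3S\iota/n(z)$.
- $\hat V_h(s)$ is a posterior median of $V_h^\omega(s)$.

Finally, put
$$U=\mathbb E^\pi\sum_hu(z_h),\qquad \mathcal U_t=\mathbb EU,\qquad I_t=I(B_0;\tau\mid\mathcal H_t),$$
where $I$ denotes conditional mutual information. Each slot is visited at most once per episode, so harmonic sums bound $\sum_t\mathcal U_t$. The chain rule bounds $\sum_tI_t$ by the entropy of $B_0$. Thus
$$\sum_t\mathcal U_t\lesssim SN\iota^2,\qquad \sum_tI_t\le Nq\log(e/q)\le Nq\iota.\tag{2}$$

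**Lemma A.1.** There is an event $\mathcal G$, determined by the history and the $m+2$ worlds, with $\mathbb P(\mathcal G^c)\lesssim1/T$, on which the following hold.

(G1) For each of these worlds $\omega$ and each slot $z$,
$$D^2(P_z^\omega,\hat P_z)\le u(z),\qquad |(P_z^\omega-\hat P_z)f_{V^\omega}|\le\sqrt{\frac{2\iota}{n(z)}}\,\mathrm{sd}_{P_z^\omega}(f_{V^\omega})+\frac{H\iota}{n(z)}.$$

(G2) The policy $\pi$ chooses no slot in $B_1\cup\dots\cup B_m$.

(G3) For all $(h,s)$, we have $\min_{1\le j\le m}V_h^j(s)\le\hat V_h(s)\le\max_{1\le j\le m}V_h^j(s)$.

*Proof.* Every world has the same joint law with $\mathcal H_t$ as $\omega_0$. Given $\omega_0$, the outcomes of each slot may be drawn in advance as an i.i.d. sequence. For $n$ outcomes, the method of types gives
$$\mathbb P\big(\mathrm{KL}(\hat P\|P)>x\big)\le(n+1)^{2S}e^{-nx}.$$
Combine this with $D^2\le\mathrm{KL}$, Bernstein's inequality, and a union bound over slots and $n\le T$. Each world then violates (G1) with probability at most $3NTe^{-\iota}$. The bounds are trivial for unvisited slots.

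For (G2), fix $(h,s)$. The posterior mean number of bad slots in a batch is a nonnegative martingale. It is at most $qL$ when the batch opens, since its slots are then unplayed. By the maximal inequality, it later exceeds $2qL$ with conditional probability at most $1/2$. Hence all $J$ batches exceed the threshold with probability at most $2^{-J}\le e^{-\iota}$. Outside this event, the batch open in episode $t$ has posterior mean at most $2qL$.

Condition on a history with this property. Let $X_j$ be the number of slots of the open batch that lie in $B_j$. The variables $\min\{X_j/\iota,1\}$ are independent, and their means sum to at most $2qLm/\iota\le\iota/2$. Therefore
$$\mathbb P_t\Big(\sum_{j=1}^m\min\{X_j,\iota\}\ge L\Big)\le e^{(e-1)\iota/2-2\iota}\le e^{-\iota}.$$
Also, a given batch in a given world has at least $\iota$ bad slots with unconditional probability at most $\binom L\iota q^\iota\le(2e\iota q)^\iota\le e^{-\iota}$. Outside these events, $\sum_jX_j<L$, so a consensus slot exists.

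Condition (G3) fails with probability at most $2SH2^{-m}$. All the failure probabilities sum to $O(mNTe^{-\iota})=O(1/T)$. ∎

Since $\mathcal U_t\ge3\iota H/T$, we can use the following rule to discard $\mathcal G^c$:
$$|X|\lesssim\iota H^{j+1}\quad\Longrightarrow\quad\mathbb E\big[|X|\mathbf 1_{\mathcal G^c}\big]\lesssim H^j\mathcal U_t.\tag{3}$$

### A.2 Accuracy of the Median

Define
$$g=f_{V^1}-f_{\hat V},\qquad \varepsilon(z)=\sqrt{u(z)P_z^0g^2}+Hu(z),\qquad \sigma(z)=\mathrm{sd}_{P_z^0}(f_{\hat V}).$$
On $\mathcal G$, any two of $P_z^0,P_z^1,\hat P_z$ are within Hellinger distance $2\sqrt{u(z)}$. Comparing each with $P_z^0$ in Lemma D.1(b), any two of them, say $P$ and $P'$, satisfy
$$|(P-P')g|\le8\varepsilon(z).\tag{4}$$

**Lemma A.2.** On $\mathcal G$,
$$\mathbb E^\pi\sum_h\varepsilon(z_h)\lesssim H^2U,\qquad \mathbb E^\pi\sum_h\sigma(z_h)^2\lesssim H^2+H^4U.$$

*Proof.* By (G2), $V^j$ is the value of $\pi$ in $\omega_j$ for $1\le j\le m$. Apply Lemmas D.1(c) and D.2 to trajectories started at $(h,s)$. This gives
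$$\big(V_h^j(s)-V_h^\pi(s)\big)^2\le4H^3\,\mathbb E^\pi\Big[\sum_{h'\ge h}u(z_{h'})\,\Big|\,s_h=s\Big].$$
By (G3), the same bound holds with $\hat V$ in place of $V^j$. Consequently, for $W\in\{V^1,\hat V\}$,
$$\mathbb E^\pi\sum_hP^0_{z_h}(f_W-f_{V^\pi})^2\le4H^4U.$$
The first claim follows by Cauchy–Schwarz.

For the second, the law of total variance identifies $\mathbb E^\pi\sum_h\mathrm{sd}_{P^0_{z_h}}(f_{V^\pi})^2$ with the variance of the return, which is at most $H^2$. Now use the triangle inequality for standard deviations and the last display. ∎

### A.3 Each Sample Has Little Influence

Let $p(z)=\mathbb P_t(z\in\tau)$. Ignoring slots with $p(z)=0$, define
$$\lambda_z(B)=\mathbb P_t(z\in\tau\mid B_1=B)/p(z).$$
Given the history, $\tau$ depends on $\omega_1$ only through $B_1$. Thus, for any function $\psi$,
$$\mathbb E_t\sum_h\psi(z_h,\omega_1)=\sum_zp(z)\,\mathbb E_t[\lambda_z(B_1)\psi(z,\omega_1)].\tag{5}$$

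**Lemma A.3.** If $p(z)\ge e^{-\iota}$, then $\lambda_z=1+w_z+\varrho_z$, where
$$-1\le w_z\le3,\quad \mathbb E_tw_z=0,\quad \mathbb E_tw_z^2\le12\kappa,\quad |\varrho_z|\le\lambda_z,\quad \mathbb E_t|\varrho_z|\le6\kappa.$$
The expectations are over the posterior law of the bad set.

*Proof.* Conditioning on $z\in\tau$ changes the law of $(B_1,\dots,B_m)$ by a density of at most $1/p(z)$. Its KL divergence from the original product law is therefore at most $\iota$.

Divergence from a product law is at least the sum of the marginal divergences. The policy is symmetric in the samples, so every marginal has density $\lambda_z$. Hence
$$\mathbb E_t\varphi(\lambda_z)\le\iota/m=\kappa,\qquad\text{where }\varphi(x)=x\log x-x+1.$$

We have $\varphi(x)\ge(x-1)^2/3$ on $[0,2]$ and $\varphi(x)\ge(x-1)/3$ for $x\ge2$. So $\lambda'=\min\{\lambda_z,2\}$ satisfies
$$\mathbb E_t(\lambda'-1)^2\le3\kappa,\qquad \alpha:=\mathbb E_t\lambda'\in[1-3\kappa,1]\subset[1/2,1].$$
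Set $w_z=\lambda'/\alpha-1$ and $\varrho_z=\lambda_z-\lambda'/\alpha$. Then $w_z$ is centered, with variance at most $3\kappa/\alpha^2\le12\kappa$. The pointwise bounds follow from $0\le\lambda'/\alpha\le\min\{4,2\lambda_z\}$. Finally, $\mathbb E_t|\varrho_z|\le2(1-\alpha)\le6\kappa$. ∎

Call $z$ *rare* if $p(z)<e^{-\iota}$. For rare slots, set $w_z=0$ and $\varrho_z=\lambda_z-1$.

### A.4 Proof of Theorem 4.2

Let $R_t$ be the Bayesian regret of episode $t$, and put
$$\zeta_j(z)=(P_z^j-\hat P_z)f_{\hat V}.$$
We always have $|\zeta_j(z)|\le H$. On $\mathcal G$ we also have $|\zeta_j(z)|\le H\sqrt{u(z)}$, by Lemma D.1(c).

**Step 1: Linearization.** Since $\omega_0$ and $\omega_1$ have the same law, $R_t=\mathbb E[V_1^1(s_1)-V_1^\pi(s_1)]$. On $\mathcal G$, condition (G2) gives $V_h^1(s_h)=P^1_{z_h}f_{V^1}$. Telescoping,
$$V_1^1(s_1)-V_1^\pi(s_1)=\mathbb E^\pi\sum_h(P^1_{z_h}-P^0_{z_h})f_{V^1}.$$
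Replace $V^1$ by $\hat V$ using (4), and apply Lemma A.2 and (3):
$$R_t\le\mathbb E\sum_h\big(\zeta_1(z_h)-\zeta_0(z_h)\big)+O(H^2\mathcal U_t).\tag{6}$$

**Step 2: Passing to the true world.** Define
$$\Gamma(\tau)=\sum_h\big(1+w_{z_h}(B_0)\big)\zeta_0(z_h),\qquad \mathrm{Rem}_t=\mathbb E\sum_zp(z)\varrho_z(B_1)\zeta_1(z).$$
Let $\tau'$ be a trajectory of $\pi$ in $\omega'$. Given the history, $\tau'$ has the same law as $\tau$ and is independent of $\omega_0$. By (5) and the equality in law of $\omega_0$ and $\omega_1$,
$$\mathbb E\sum_h\zeta_1(z_h)=\mathrm{Rem}_t+\mathbb E\Gamma(\tau').$$

Let $U'$ be the analogue of $U$ for $\tau'$, so that $\mathbb EU'=\mathcal U_t$. Condition on the history and the worlds, and suppose $\mathcal G$ holds. Lemma D.2 bounds the Hellinger distance between the laws of $\tau$ and $\tau'$ by $2\sqrt{HU}$. Moreover, $\Gamma^2\le16H^3\sum_hu(z_h)$ along every trajectory. By Lemma D.1(a), the conditional means of $\Gamma(\tau)$ and $\Gamma(\tau')$ differ by $O(H^2(U+U'))$.

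Using (3) outside $\mathcal G$, inequality (6) becomes
$$R_t\le\mathbb E\sum_hw_{z_h}(B_0)\zeta_0(z_h)+\mathrm{Rem}_t+O(H^2\mathcal U_t).\tag{7}$$

**Step 3: The information term.** Consider the following function of the history, a bad set and a trajectory:
$$Y(B,\tau)=\sum_hw_{z_h}(B)\big(f_{\hat V}(y_h)-\hat P_{z_h}f_{\hat V}\big).$$
It satisfies $|Y|\le3H^2$, and the first term of (7) equals $\mathbb EY(B_0,\tau)$.

Given the history, $B'$ is independent of $(\omega_0,\pi,\tau)$. Since each $w_z$ is centered, $\mathbb EY(B',\tau)=0$. The KL divergence of the law of $(\mathcal H_t,B_0,\tau)$ from that of $(\mathcal H_t,B',\tau)$ is $I_t$. Lemma D.1(b) therefore gives
$$\mathbb EY(B_0,\tau)\le2\sqrt{I_t\,\mathbb EY(B',\tau)^2}+3H^2I_t.$$

To bound the second moment, split each bracket in $Y$ into $\zeta_0(z_h)$ and the martingale difference $f_{\hat V}(y_h)-P^0_{z_h}f_{\hat V}$. Use Cauchy–Schwarz for the first parts and orthogonality for the second, and then average over $B'$:
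$$\mathbb EY(B',\tau)^2\le24\kappa\,\mathbb E\sum_h\big(H\zeta_0(z_h)^2+\sigma(z_h)^2\big)\lesssim\kappa(H^2+H^4\mathcal U_t).$$
The last step uses Lemma A.2 and (3). Hence
$$\mathbb EY(B_0,\tau)\lesssim H\sqrt{\kappa I_t}+H^2(I_t+\mathcal U_t).\tag{8}$$

**Step 4: The remainder.** Let $b(z)=\sqrt{2\iota/n(z)}\,\mathrm{sd}_{\hat P_z}(f_{\hat V})$, which depends only on the history. On $\mathcal G$, Lemma D.1(c) gives
$$\mathrm{sd}_{P_z^1}(f_{V^1})\le\mathrm{sd}_{\hat P_z}(f_{\hat V})+\sqrt{P_z^0g^2}+3H\sqrt{u(z)},\qquad \mathrm{sd}_{\hat P_z}(f_{\hat V})\le\sigma(z)+H\sqrt{u(z)}.$$
Combine these with (G1), (4) and $2\iota/n(z)\le u(z)/S$. On $\mathcal G$,
$$|\zeta_1(z)|\le b(z)+O(\varepsilon(z)),\qquad b(z)\le\sigma(z)\sqrt{u(z)/S}+Hu(z).\tag{9}$$

Rare slots contribute at most $2HNe^{-\iota}\lesssim\mathcal U_t$ to $\mathrm{Rem}_t$. For every other slot, Lemma A.3 gives
$$|\varrho_z\zeta_1(z)|\le|\varrho_z|\,b(z)+\lambda_z\big(|\zeta_1(z)|-b(z)\big)_+.$$
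Use $\mathbb E_t|\varrho_z|\le6\kappa$ for the first term and (5) for the second:
$$\mathrm{Rem}_t\le6\kappa\,\mathbb E\sum_hb(z_h)+\mathbb E\sum_h\big(|\zeta_1(z_h)|-b(z_h)\big)_++O(\mathcal U_t).$$
By (9), Cauchy–Schwarz, Lemma A.2 and (3),
$$\mathrm{Rem}_t\lesssim H\kappa\sqrt{\mathcal U_t/S}+H^2\mathcal U_t.\tag{10}$$

**Step 5: Summation.** Inequalities (7), (8) and (10) give
$$R_t\lesssim H\sqrt{\kappa I_t}+H\kappa\sqrt{\mathcal U_t/S}+H^2(I_t+\mathcal U_t).$$
By (2) and Cauchy–Schwarz,
$$\sum_tR_t\lesssim H\sqrt{\kappa q\iota NT}+H\kappa\iota\sqrt{NT}+H^2SN\iota^2.$$
Substituting $\kappa\le16q\iota$ and $N=4SH\iota^3$ proves the theorem. ∎

### A.5 Proof of Theorem 4.1

First suppose $q\le1/(64\iota)$. With binary rewards there are finitely many deterministic algorithms, and regret is bounded by $HT$. The minimax theorem gives
$$\inf_{\text{randomized }\mathsf{Alg}}\ \sup_M\mathrm{Regret}=\sup_\nu\ \min_{\text{deterministic }\mathsf{Alg}}\mathbb E_{M\sim\nu}\mathrm{Regret},$$
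where $\nu$ ranges over finitely supported priors on $\mathcal M_{K,A}$. Theorem 4.2 bounds the right side. The claim follows because $q\le(K-A)/\sqrt{KA}+1/T$.

Otherwise, either $T<64\iota$ or $(K-A)/K>1/(64\iota)$. In the first case, the trivial bound $HT$ suffices. In the second case $\sqrt{K/A}\le64\iota(K-A)/\sqrt{KA}$, so it suffices to achieve $\tilde O(\sqrt{H^3SKT/A})$. This is trivial if $K/A>T$.

If $K/A\le T$, draw $L_0=\lceil\iota K/A\rceil$ independent uniform actions at each $(h,s)$. With probability at least $1-SHe^{-\iota}$, every sample includes an optimal action, and the restricted MDP has the same optimal values.

Now apply Zhang et al. (2024, Theorem 1). For any time-inhomogeneous MDP with $L_0$ actions, their algorithm has regret
$$O\Big(\sqrt{H^3SL_0T\log^5(SL_0HT/\delta)}\Big)$$
with probability at least $1-\delta$. Taking $\delta=1/(2HT)$ completes the proof. ∎

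## Appendix B. Proof of the Theorem in Section 5

The first lemma is a Bayesian, Bernoulli form of the lower bounds of Ji et al. (2026a,b). We include a proof. Throughout, we use $\mathrm{KL}(\mathrm{Ber}(1/2)\|\mathrm{Ber}(1/2\pm\Delta))\le4\Delta^2$ for $\Delta\le1/4$.

**Lemma B.1.** For $n\ge K/A$, some prior on Bernoulli bandits with $A$ optimal arms forces Bayesian regret $\Omega\big(\frac{K-A}{\sqrt{KA}}\sqrt n\big)$ in $n$ rounds.

*Proof.* Let $\mathbb E_0$ refer to the bandit whose means all equal $1/2$.

*Case $A\le K/4$.* Raise the means on a uniform set $G$ of $A$ arms by $\Delta=\frac14\sqrt{K/(An)}$. Under $\mathbb E_0$, the number of pulls of $G$ has mean $nA/K$, averaged over $G$. By the inequalities of Pinsker and Jensen, its mean under the prior is at most
$$nA/K+n\sqrt{2\Delta^2nA/K}\le0.61n.$$
The regret is thus at least $0.39n\Delta$.

*Case $A>K/4$.* Lower the means on a uniform set $B$ of $K-A$ arms by $\Delta=1/(4\sqrt n)$. Fix a round $t$, and let $X_a$ be the sum of $2r-1$ over the earlier pulls of arm $a$. These sums are martingales under $\mathbb E_0$, so $\mathbb E_0\sum_aX_a=0$ and $\mathbb E_0\sum_aX_a^2\le n$.

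Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, the log-likelihood ratio of the history satisfies
$$\ell_B\ge-2\Delta\sum_{a\in B}X_a-4\Delta^2n.$$
Under $\mathbb E_0$, take $B$ independent of the interaction. Conditioning on $a_t\in B$ leaves the law of the interaction unchanged, and each other arm then lies in $B$ with a common probability $q'$. Hence
$$\mathbb E_0\Big[\sum_{a\in B}X_a\,\Big|\,a_t\in B\Big]=(1-q')\,\mathbb E_0X_{a_t}\le\sqrt n.$$
By Jensen's inequality, the probability of a suboptimal pull under the prior is
$$\frac{K-A}K\,\mathbb E_0[e^{\ell_B}\mid a_t\in B]\ge\frac{K-A}Ke^{-3/4}.$$
Multiply by $n\Delta$ and use $K\le2\sqrt{KA}$. ∎

**Lemma B.2.** Suppose a prior on bandits, possibly contextual, forces Bayesian regret $R$ in $n=\lfloor T/C\rfloor$ rounds. Draw $C$ independent problems from this prior. In each of $T$ rounds, present a uniformly random one and reveal its index. Then the Bayesian regret is at least $CR/2$.

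*Proof.* A binomial variable is at least the floor of its mean with probability at least $1/2$. So each problem is presented at least $n$ times with this probability. Condition on the presentation sequence and on the other problems. The learner then induces a randomized algorithm for the first $n$ presentations of the remaining problem, with Bayesian regret at least $R$. Sum over the problems. ∎

**Proof of Theorem 5.1.** Let $H'=\lfloor H/2\rfloor$. Use an initial waiting state, $S-3$ decision states, and two absorbing states called win and lose.

At step $h\le H'$, the waiting state moves to a uniform decision state with probability $1/(H'-h+1)$ and otherwise stays, regardless of the action. Each episode therefore visits one uniformly random pair $(h,s)$ among $C=H'(S-3)$ pairs, with $2\le h\le H'+1$.

At such a pair, action $a$ leads to win with probability $\mu_{h,s}(a)$ and to lose otherwise. Win pays reward $1$ at each step from $H'+2$ onward, and there are at least $H/4$ such steps. All other rewards are zero. Outside the $C$ pairs, all actions behave identically.

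Draw the vectors $\mu_{h,s}$ independently from the prior of Lemma B.1, with $n=\lfloor T/C\rfloor\ge K/A$. The resulting MDP belongs to $\mathcal M_{K,A}$. By Lemma B.2, its Bayesian regret is at least a constant times
$$HC\,\frac{K-A}{\sqrt{KA}}\sqrt{T/C}.$$
The theorem follows from $C\ge SH/12$. ∎

## Appendix C. Proof of the Theorem in Section 6

### C.1 Linear Upper Bound

We modify the layered scheme of Auer (2002) and Chu et al. (2011). Use $\Lambda=\lceil\log_2(2T)\rceil$ levels. Level $\ell$ keeps a set $\Psi_\ell$ of past rounds, the matrix $G_\ell=I+\sum_{t\in\Psi_\ell}\phi_t\phi_t^\top$, and the ridge estimate from those rounds. The *width* of an action is $\beta\|\phi(x,a)\|_{G_\ell^{-1}}$, where $\beta=1+\sqrt{\log(2KT^2\Lambda)}$.

In each round, start with all actions active. For $\ell=1,\dots,\Lambda$, let $W$ be the set of active actions with width above $2^{-\ell}$.

- If $|W|\ge A/(2\Lambda)$, play a uniform member of $W$, add the round to $\Psi_\ell$, and end the round.
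- Otherwise deactivate $W$. Then deactivate every action whose estimate is more than $2\cdot2^{-\ell}$ below the best remaining estimate.

If all levels are passed, play any active action. If the active set becomes empty, play arbitrarily.

The sets $\Psi_1,\dots,\Psi_\ell$ and their actions are determined by the contexts, the internal randomness, and the rewards at levels below $\ell$. Conditional on these, the rewards in $\Psi_\ell$ are independent with the correct means. Hoeffding's inequality and $\|\theta\|\le1$ then show that, in each round, all estimates lie within their widths with probability at least $1-T^{-2}$.

On this event, an optimal action is deactivated only as a member of some $W$, so at least $A/2$ optimal actions remain active. Every action active at level $\ell$ therefore has gap at most $8\cdot2^{-\ell}$. An action played from $W$ is suboptimal with probability at most $2\Lambda(K-A)/A\le4q\Lambda$.

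The elliptical potential inequality gives $4^{-\ell}|\Psi_\ell|\le2\beta^2d\log(1+T)$. Rounds that pass all levels have gap at most $4\cdot 2^{-\Lambda}\le2/T$. Hence
$$\mathrm{Regret}(T)\le32q\Lambda\,\mathbb E\sum_\ell2^{-\ell}|\Psi_\ell|+3=\tilde O(q\sqrt{dT})+3.$$

### C.2 Finite-Class Upper Bound

This is a special case of the capacity bound of Eldowa et al. (2024), and we give the short calculation. For each function $f$, let $\pi_f$ be uniform on $A$ highest-valued actions in the current context. The expert for the true function is optimal.

Given weights $p_f$, play $a\sim\bar\pi=\sum_fp_f\pi_f$. Update by exponential weights with rate $\eta\le1$ and losses
$$\hat\ell_f=(1-r)\big(\pi_f(a)/\bar\pi(a)-1\big)\ge-1.$$
We have $\sum_fp_f\hat\ell_f=0$, and $-\mathbb E\hat\ell_f$ is the expected regret against $\pi_f$ in that round. Since $\pi_f\le1/A$, conditionally on the past and the context,
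$$\mathbb E\sum_fp_f\hat\ell_f^2\le\sum_{a:\bar\pi(a)>0}\frac{\sum_fp_f\pi_f(a)^2}{\bar\pi(a)}-1\le\frac KA-1\le2q.$$
The exponential weights inequality bounds the regret by $\eta^{-1}\log F+2\eta qT$. Optimizing over $\eta\le1$ gives $O(\sqrt{qT\log F}+\log F)$.

### C.3 Lower Bounds

We first construct $k$ hypotheses that force regret $\Omega(\sqrt{qn})$ in $n\ge1/q$ rounds. A context consists of $k$ independent uniform sets $E_1,\dots,E_k$, each containing $K-A$ actions. Under hypothesis $j$, rewards are Bernoulli, with mean $1/2-\Delta$ on $E_j$ and $1/2$ elsewhere. Put $v=\lceil qn\rceil$ and $\Delta=1/(100\sqrt v)$.

Let $Z_j$ count the rounds in which the played action lies in $E_j$, capped at $v$. Call $j$ *unsaturated* while this count is below $v$.

Suppose at least $k/2$ hypotheses are unsaturated before a round. By Chernoff's bound, with probability at least $1-Ke^{-qk/16}\ge1/2$, every action lies in at least $qk/4$ of their sets. The expected increase of $\sum_jZ_j$ is then at least $qk/8$.

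Let $\mathbb E_0$ refer to the problem whose means all equal $1/2$. There are two cases.

- If more than half of the hypotheses end saturated with probability at least $1/2$, then $\mathbb E_0\sum_jZ_j\ge kv/4$.
- Otherwise the preceding paragraph applies in each round with probability at least $1/2$. Then $\mathbb E_0\sum_jZ_j\ge nqk/16\ge kv/32$.

The variable $Z_j$ is determined by the interaction stopped when $j$ saturates. The KL divergence between the stopped laws under the reference problem and hypothesis $j$ is at most $4\Delta^2v$. Pinsker's inequality gives $\mathbb E_jZ_j\ge\mathbb E_0Z_j-v/64$. The uniform prior therefore forces regret at least $\Delta v/64\gtrsim\sqrt{qn}$.

By Lemma B.2, $C$ independent copies force regret $\Omega(\sqrt{qCT})$ for large $T$. They form a class of $k^C$ functions. Taking $C=\lfloor\log F/\log k\rfloor$ proves the finite-class lower bound.

For the linear bound, take $C=\lfloor(d-1)/k\rfloor\gtrsim qd/\log(2K)$. Give both $\phi$ and $\theta$ a first coordinate equal to $1/\sqrt2$, followed by $C$ blocks of length $k$.

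In the block of the presented copy, the $j$-th feature is $\mathbf 1\{a\in E_j\}/\sqrt{2k}$. The features in the other blocks are zero. In each block, $\theta$ equals $-\Delta\sqrt{2k}$ at that copy's true hypothesis and zero elsewhere.

This realizes the required means. We have $\|\phi\|\le1$, and $\|\theta\|^2=1/2+2kC\Delta^2\le1$ for large $T$. The regret is $\Omega\big(q\sqrt{dT/\log(2K)}\big)$. ∎

## Appendix D. Auxiliary Lemmas

Both lemmas are standard.

**Lemma D.1.** Let $D=D(P,P')$. Then $D^2\le\mathrm{KL}(P\|P')$, and the following hold for every function $g$.

(a) $|(P-P')g|\le D\big(\sqrt{Pg^2}+\sqrt{P'g^2}\big)$.

(b) $|(P-P')g|\le2D\sqrt{P'g^2}+D^2\|g\|_\infty$.

(c) If $0\le g\le H$, then $|(P-P')g|\le HD$ and $|\mathrm{sd}_P(g)-\mathrm{sd}_{P'}(g)|\le HD$.

*Proof.* The comparison with KL follows from $\log x\le2(\sqrt x-1)$. For (a), factor $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$ and use Cauchy–Schwarz. The triangle inequality gives
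$$\sqrt{Pg^2}\le\sqrt{P'g^2}+D\|g\|_\infty,$$
which turns (a) into (b). For (c), apply (a) to $g-H/2$ and the last display to $g-P'g$, and use symmetry. ∎

**Lemma D.2.** Let $Q,Q'$ be the trajectory laws of one policy from one starting point, under outcome laws $(P_z)$ and $(P'_z)$, over at most $H$ steps. Then
$$D^2(Q,Q')\le H\,\mathbb E_Q\sum_hD^2(P_{z_h},P'_{z_h}).$$

*Proof.* Let $Q_h$ use $P$ through step $h$ and $P'$ afterward. The laws $Q_{h-1}$ and $Q_h$ differ in one kernel, so $D^2(Q_{h-1},Q_h)=\mathbb E_QD^2(P_{z_h},P'_{z_h})$. Apply the triangle inequality and Cauchy–Schwarz. ∎

## References

- Agrawal, S. and Jia, R. (2017). Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. *NeurIPS*.
- Asmuth, J., Li, L., Littman, M., Nouri, A. and Wingate, D. (2009). A Bayesian sampling approach to exploration in reinforcement learning. *UAI*.
- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
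- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Azar, M. G., Osband, I. and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Bu, Y., Zou, S. and Veeravalli, V. (2020). Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory*.
- Bubeck, S., Dekel, O., Koren, T. and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Chu, W., Li, L., Reyzin, L. and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- de Heide, R., Cheshire, J., Ménard, P. and Carpentier, A. (2021). Bandits with many optimal arms. *NeurIPS*.
- Domingues, O. D., Ménard, P., Kaufmann, E. and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
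- Eldowa, K., Cesa-Bianchi, N., Metelli, A. M. and Restelli, M. (2024). Information capacity regret bounds for bandits with mediator feedback. *JMLR*.
- Ji, K., Di, Q., Zhao, Q., Zhao, H. and Gu, Q. (2026a). Bandits with multiple optimal arms: minimax regret and non-adaptivity. arXiv:2609.38659.
- Ji, K., Di, Q., Zhao, Q. and Gu, Q. (2026b). Minimax optimal regret for bandits with multiple optimal arms. arXiv:2612.40129.
- Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*.
- Osband, I., Russo, D. and Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Simchowitz, M. and Jamieson, K. (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.
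- Xu, H., Ma, T. and Du, S. S. (2021). Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. *COLT*.
- Zhang, Z., Chen, Y., Lee, J. D. and Du, S. S. (2024). Settling the sample complexity of online reinforcement learning. *COLT*.
- Zhu, Y. and Mineiro, P. (2022). Contextual bandits with smooth regret: efficient learning in continuous action spaces. *ICML*.
- Zhu, Y. and Nowak, R. (2020). On regret with multiple best arms. *NeurIPS*.
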